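# Some higher dimensional Erdős–Szekeres bounds without a computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g^{(d)}(k)$ be the least $n$ such that any $n$ or more points in general position in $\mathbb R^d$ contain $k$ points in convex position (a *$k$-gon*). Let $h^{(d)}(k)$ be the corresponding number for empty $k$-gons (*$k$-holes*). Using SAT solvers, Scheucher proved $g^{(3)}(7)=13$, $h^{(3)}(7)\le14$, $h^{(4)}(8)\le13$ and $h^{(5)}(9)\le13$. We give short computer-free proofs of a part of this theorem. We prove $h^{(5)}(9)\le13$ and $g^{(3)}(7)\ge13$ in full. For $d=3,4$ we show that 13 points contain a $(d+4)$-gon provided that their convex hull has at least six vertices. Without this assumption we obtain only $g^{(3)}(7)\le22$ and $g^{(4)}(8)\le16$. We do not reprove the bounds for holes in dimensions 3 and 4.

## 1 Introduction

A finite set $S\subset\mathbb R^d$ is in *general position* if any $d+1$ or fewer of its points are affinely independent. A *$k$-gon* of $S$ consists of $k$ points of $S$ in *convex position*, meaning that none of them lies in the convex hull of the others. It is a *$k$-hole* if its convex hull contains no further point of $S$.

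**Theorem 1** (Erdős and Szekeres [ES35]). *For $d\ge2$ and every $k$, all sufficiently large sets in general position in $\mathbb R^d$ contain a $k$-gon.*

We write $g^{(d)}(k)$ for the size from which on a $k$-gon is guaranteed, and $h^{(d)}(k)$ for the analogous, possibly infinite, number for $k$-holes. See [MS00] for a survey.

### 1.1 Planar gons and holes

The values $g^{(2)}(5)=9$ (see [Bon74]) and $h^{(2)}(5)=10$ [Har78] were found by hand. The next ones, $g^{(2)}(6)=17$ [SP06] and $h^{(2)}(6)=30$ [HS24], were found by computer. Horton [Hor83] showed $h^{(2)}(7)=\infty$.

### 1.2 Higher dimensions

For $d\ge3$ the numbers $g^{(d)}(k)$ grow subexponentially in $k$, as shown by Pohoata and Zakharov [PZ22] and sharpened by Shao [Sha26]. Lower bounds are due to Károlyi and Valtr [KV03]. For small parameters, Károlyi's inequality $g^{(d)}(k)\le g^{(d-1)}(k-1)+1$ [Kár01] and the computation of [SP06] give $g^{(d)}(d+4)\le d+15$.

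### 1.3 Precise values

By the work of Bisztriczky, Harborth and Soltan [BS94, BH95] (see also [MS00]), both numbers equal $2k-d-1$ for $d+2\le k\le 3d/2+1$. For $k=d+4$ this covers $d\ge6$. Dimensions 3, 4 and 5 are the subject of the following result.

**Theorem 2** (Scheucher [Sch21]). *We have $g^{(3)}(7)=13$, $h^{(3)}(7)\le14$, $g^{(4)}(8)\le h^{(4)}(8)\le13$ and $g^{(5)}(9)\le h^{(5)}(9)\le13$.*

Its upper bounds were obtained by SAT solving, in the wider setting of acyclic chirotopes. The case $d=5$ alone has a certificate of 117 GB. The lower bound is witnessed by twelve points found by computer. We know of no other proof of any of these bounds.

## 2 Our results

We give elementary proofs of two of the statements in Theorem 2.

**Theorem 3.** *We have*

*(a) $g^{(5)}(9)\le h^{(5)}(9)\le13$, and*

*(b) $g^{(3)}(7)\ge13$.*

Part (a) is reduced to a question about six linear orders on seven elements (Section 4). Part (b) uses a symmetric configuration, which is verified from two linear identities and one planar projection (Section 5).

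In dimensions 3 and 4 we reach the bound 13 for gons under an additional assumption (Section 6).

**Theorem 4.** *Let $d\in\{3,4\}$. Every set of at least 13 points in general position in $\mathbb R^d$ whose convex hull has at least six vertices contains a $(d+4)$-gon.*

For $d=3$ this is sharp, since the set in Section 5 has six hull vertices.

**Corollary 5.** *We have $g^{(3)}(7)\le22$ and $g^{(4)}(8)\le16$.*

These results fall short of the whole of Theorem 2, as the table shows. No result of [Sch21] is used in the proofs.

| Bound in [Sch21] | Proved here |
|---|---|
| $g^{(5)}(9)\le h^{(5)}(9)\le13$ | in full |
| $g^{(3)}(7)\ge13$ | in full |
| $g^{(3)}(7)\le13$ | for at least six hull vertices; 22 in general |
| $g^{(4)}(8)\le13$ | for at least six hull vertices; 16 in general |
| $h^{(3)}(7)\le14$, $h^{(4)}(8)\le13$ | not proved |

## 3 Preliminaries

Let $S$ be in general position. A point of $X\subseteq S$ is *extremal* in $X$ if it is a vertex of $\operatorname{conv}X$, and *inner* otherwise. By general position, inner points lie in the interior of $\operatorname{conv}X$. We write $X-a$ and $X+a$ for removing and adding a point. We call $X$ an *island* if $X=S\cap\operatorname{conv}X$. Removing extremal points from $S$ leaves an island.

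Our gons and holes come from the following observation.

**Lemma 6.** *Let $X\subseteq S$ and let $K$ be an intersection of closed halfspaces. Suppose that each point of $X\cap K$ is extremal in $X$ or lies on one of the bounding hyperplanes. Then $X\cap K$ is in convex position. If $X$ is an island, then every subset of $X\cap K$ is a hole of $S$.*

*Proof.* A point on a bounding hyperplane $H$ can be a convex combination of other points of $X\cap K$ only if these lie in $H$ too. This is impossible because $S\cap H$ is affinely independent. Hence $X\cap K$ is in convex position. If $X$ is an island, then so is $X\cap K$, and every subset of an island in convex position is a hole. ∎

Cutting along hyperplanes through inner points is a classical device [Har78, BS94, BH95]. So is counting the extremal points in regions determined by inner points [Bon74].

## 4 Existence of 9-holes in dimension 5

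To prove Theorem 3(a), suppose that $S\subset\mathbb R^5$ has at least 13 points and no 9-hole. After repeatedly removing extremal points we may assume $|S|=13$. Let $A$ be the set of extremal points and $I=S\setminus A$.

### 4.1 The convex hull

Let $a\in A$. Suppose that the island $S-a$ has at most five inner points. Take a hyperplane through five points of $S-a$ that include all inner ones. Four of the other seven points lie on one side, and Lemma 6 gives a 9-hole. Therefore $S-a$ has exactly six extremal points. In particular $|A|\le7$.

If $|A|=7$, then a point $p\in I$ is interior to $\operatorname{conv}(A-a)$ for every $a\in A$. But a hyperplane through $p$ and four points of $A$ has at most one point of $A$ on one of its open sides, a contradiction. Thus $|A|=6$ and $|I|=7$.

Consequently, for each $a\in A$ exactly one $b\in I$ is extremal in $S-a$, and $I-b$ lies inside the simplex $\operatorname{conv}(A-a+b)$. For fixed $b$ and different $a$ these simplices have disjoint interiors, so different points $a$ give different points $b$. We obtain
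$$I=B+z,\qquad |B|=6,\qquad A=\{a_b:b\in B\},$$
where $b$ is extremal in $S-a_b$.

### 4.2 Six linear orders

Write $\hat x=(1,x)\in\mathbb R^6$. Up to scaling, $I$ has a unique affine dependence $\sum_{p\in I}\lambda_p\hat p=0$, and all $\lambda_p$ are nonzero. Put
$$U=\{p:\lambda_p>0\},\qquad W=\{p:\lambda_p<0\},$$
with the sign chosen so that $|W|\ge4$.

Every $x\in\mathbb R^5$ can be written as $\hat x=\sum_{p\in I}y_p(x)\lambda_p\hat p$, and the numbers $y_p(x)$ are unique up to a common additive constant. For $p\ne q$, the difference $y_p-y_q$ is thus a well-defined affine function. It vanishes on $I-p-q$, equals $1/\lambda_p$ at $p$, and equals $-1/\lambda_q$ at $q$. So the halfspace
$$K(p,q)=\{x:y_p(x)\ge y_q(x)\}$$
has the five points of $I-p-q$ on its boundary. It contains $p$ exactly if $p\in U$, and it contains $q$ exactly if $q\in W$.

For $a\in A$ the seven numbers $y_p(a)$ are distinct, by general position. We say that $a$ ranks $p$ *above* $q$ if $y_p(a)>y_q(a)$. Let $T(p,q)=A\cap K(p,q)$ be the set of points of $A$ that do so.

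**Lemma 7.** *For distinct $u,u'\in U$ and distinct $w,w',w''\in W$ the following hold.*

1. $|T(u,w)|\ge3$.
2. $|T(u,w)\cap T(u',w')|\le1$.
3. $|T(w,w')\cap T(w,w'')|=2$.
4. *If $u,w\in B$, then $a_u,a_w\in T(u,w)$.*
5. *If $w,w'\in B$, then $|T(w,w')|=3$.*

*Proof.* Lemma 6 applies to each intersection below, so each has at most eight points.

(1) The set $S\cap K(w,u)$ has five points of $I$. Hence $|T(w,u)|\le3$.

(2) The set $S\cap K(u,w)\cap K(u',w')$ contains all seven points of $I$.

(3) The set $S\cap K(w,w')\cap K(w,w'')$ has six points of $I$. So at most two points of $A$ rank $w$ highest among $w,w',w''$. The same holds for $w'$ and $w''$, and $|A|=6$ forces equality.

(4) The points $u,w$ are extremal in $S-a_u-a_w$, and $(S-a_u-a_w)\cap K(u,w)$ contains $I$. So $T(u,w)$ has at most one element besides $a_u,a_w$. Now use (1).

(5) The point $w'$ is extremal in $S-a_{w'}$, and $(S-a_{w'})\cap K(w,w')$ has six points of $I$. Hence $|T(w,w')|\le3$. By symmetry the complement $T(w',w)$ also has at most three elements. ∎

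We show that no six orders have properties (1)–(5).

### 4.3 The case $|W|\ge5$

This case is a variant of the known fact that six permutations of five symbols cannot be 3-restricted min-wise independent [Bar15]. Our hypotheses are slightly weaker, so we give a proof.

Choose a set $W_0$ of four points of $W\cap B$, and a point $v\in W\setminus W_0$. Fix $w\in W_0$. By (3) and (5), the three sets $T(w,w')$ with $w'\in W_0-w$ have size three and pairwise intersections of size two. There are two possibilities.

- They have two common elements. Within $W_0$, the point $w$ is then ranked first twice and never second.
- They have the form $\{a,c_1,c_2\}$, $\{a,c_1,c_3\}$, $\{a,c_2,c_3\}$. Within $W_0$, the point $w$ is then ranked first exactly by $a$ and second exactly by $c_1,c_2,c_3$. We call such a point $w$ *special*.

Let $w$ be special. By (3), the set $T(w,v)$ meets each of the three sets in two elements. It cannot contain $a$, since it would then contain exactly one of any two $c_i$. So it contains all $c_i$. In other words, an order with a special point first in $W_0$ has $v$ above that point. An order with a special point second in $W_0$ has $v$ below that point.

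There are only six orders, so some $w\in W_0$ is special. Consider the order in which $w$ is first in $W_0$. Its second point $w'$ must be special as well. This order has $v$ above $w$, $w$ above $w'$, and $w'$ above $v$, a contradiction.

### 4.4 The case $|W|=4$

Now $|U|=3$. Take three disjoint pairs $(u_i,w_i)\in U\times W$ and put $T_i=T(u_i,w_i)$. By (1), (2) and inclusion–exclusion,
$$6\ge|T_1\cup T_2\cup T_3|\ge9-3+|T_1\cap T_2\cap T_3|.$$
Equality holds throughout, which gives:

$(\ast)$ The sets $T_i$ have size three, any two of them share exactly one element, and every $a\in A$ lies in one or two of them.

We describe an order, from first (highest) to last, by a word in the letters $U$ and $W$. Three types will occur:
$$\mathrm C=WWUUUWW,\qquad \mathrm L=UWWWUUW,\qquad \mathrm H=WUUWWWU.$$
An order of type C splits $W$ into a *top pair* and a *bottom pair*. By (2), two points of $A$ of type C have different bottom pairs.

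**Step 1.** *An order ending in $W$ has type C or L. An order beginning in $W$ has type C or H.*

Label the points so that $u_1>u_2>u_3$ and $w_1>w_2>w_3>w_4$ in the given order, and suppose $u_3>w_4$. By $(\ast)$, we have $w_2>u_1$ or $w_3>u_2$. Again by $(\ast)$, at least one of
$$u_1>w_1,\qquad u_2>w_2,\qquad u_3>w_3$$
holds. If $w_2>u_1$, only the third can hold, and the type is C. If $w_3>u_2$, only the first can hold, and the type is L. The second assertion follows because $(\ast)$ is invariant under reversing all orders.

**Step 2.** *All orders of type L have the same last point $w^-$.*

Let $a,a'$ have type L, with first points $u,u'$ and last points $w\ne w'$. If $u\ne u'$, then both lie in $T(u,w')\cap T(u',w)$, contrary to (2). If $u=u'$, then $T(u,w)=\{a,a',c\}$ for some $c$. Match the two points of $U-u$ with those of $W-w-w'$. The two corresponding sets $T$ contain neither $a$ nor $a'$, but both meet $T(u,w)$. So $c$ lies in all three sets, contrary to $(\ast)$.

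**Step 3.** *At least two orders have type C.*

For $w\in W\cap B$, the point $a_w$ ranks $w$ below all of $U\cap B$, by (4). We claim that at least three of these orders end in $W$. This is clear if $z\in W$.

If $z\in U$, there are four such orders, and each ends in $W$ or with $z$. Suppose that two of them, $a_w$ and $a_{w'}$, end with $z$. Then $T(z,w)$ consists of three of the other four points of $A$. It therefore contains some $a_u$ with $u\in U-z$ and some $a_{w''}$ with $w''\in W-w$. Both lie in $T(u,w'')$ by (4), contrary to (2). This proves the claim.

If $a_w$ has type L, then its last point is $w$, because $w$ is below two points of $U$. By Step 2 this happens for at most one $w$. Step 1 now gives the assertion.

**Step 4.** *Every order has type C, L or H. The point $w^-$ lies in every top pair. All orders of type H have the same first point $w^+$, which lies in every bottom pair.*

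Here $w^-$ and $w^+$ are defined only if the respective type occurs. Let $c$ have type C, and let $a\ne c$ rank $U$ as $u_1>u_2>u_3$.

If $a$ begins in $U$, then it ranks the bottom pair of $c$ above $u_2$. Otherwise we could label this pair $w,w'$ so that $a,c\in T(u_1,w)\cap T(u_2,w')$, contrary to (2).

If $a$ ends in $U$, then it ranks the top pair of $c$ below $u_2$. Otherwise we could label this pair $w,w'$ so that $a,c\notin T(u_3,w)\cup T(u_2,w')$. But this union has five elements by $(\ast)$.

An order that begins and ends in $U$ would thus force all bottom pairs to be equal, contrary to Step 3. So Step 1 covers every order. The two observations also show that $w^-$ lies in no bottom pair, and that the first point of an order of type H lies in no top pair. That first point is unique, since two different bottom pairs share at most one point.

**Step 5.** *Counting.*

Let $\ell$ and $h$ be the numbers of orders of types L and H. For each $w\in W$ we have $\sum_{u\in U}|T(u,w)|=9$. Each order contributes the number of points of $U$ that it ranks above $w$:

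- type C contributes 0 or 3;
- type L contributes 1 if $w\ne w^-$;
- type H contributes 0 if $w=w^+$, and 2 otherwise.

Taking $w$ different from $w^-$ and $w^+$ gives $\ell+2h\equiv0\pmod 3$. If $h>0$, taking $w=w^+$, which differs from $w^-$ by Step 4, gives $\ell\equiv0\pmod3$. Then $h\ge3$, so three orders begin with $w^+$, contrary to (3). Hence $h=0$ and $3\mid\ell$.

For $u\in U\cap B$, the point $a_u$ ranks $u$ above at least three points of $W$ by (4), so it does not have type C. Together with Step 3 this gives $\ell=3$, and the other three orders have type C.

Finally, (3) yields
$$\sum_{\{w,w'\}\subset W-w^-}|T(w^-,w)\cap T(w^-,w')|=6.$$
The orders of type L contribute nothing to this sum. Each of the three orders of type C has $w^-$ in its top pair, and so contributes 3 or 1. The sum is therefore odd. This contradiction proves Theorem 3(a). ∎

## 5 Twelve points in 3-space without a 7-gon

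We start from nine points and replace three of them by close pairs. Doubling points is also the basis of a construction in [KV03]. With indices modulo 3, let

| $i$ | $a_i$ | $b_i$ | $p_i$ | $v_i$ |
|---|---|---|---|---|
| 1 | $(6,0,1)$ | $(0,-6,-1)$ | $(1,-1,0)$ | $(1,1,0)$ |
| 2 | $(1,6,0)$ | $(-1,0,-6)$ | $(0,1,-1)$ | $(0,1,1)$ |
| 3 | $(0,1,6)$ | $(-6,-1,0)$ | $(-1,0,1)$ | $(1,0,1)$ |

Our set is a perturbation of the six *outer* points $a_i,b_i$ and the six points $p_i\pm\varepsilon v_i$. The configuration is invariant under the cyclic shift of coordinates, which raises all indices by one. It is also invariant under $\tau(x,y,z)=(-z,-y,-x)$, which fixes $p_3$ and exchanges
$$p_1\leftrightarrow p_2,\qquad a_1\leftrightarrow b_2,\qquad a_2\leftrightarrow b_1,\qquad a_3\leftrightarrow b_3.$$

### 5.1 Obstructions

We have
$$14p_1=4p_2+4p_3+3a_1+3b_1,\qquad 42p_1=20p_2+7a_1+11b_1+4a_3.$$
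In each identity the four points on the right are affinely independent. By symmetry, $p_i$ is interior to the tetrahedra

- **(α)** $p_{i-1}\,p_{i+1}\,a_i\,b_i$,
- **(β)** $p_{i+1}\,a_i\,b_i\,a_{i-1}$ and $p_{i-1}\,a_i\,b_i\,b_{i+1}$.

The origin is the centroid of the outer points, and $3p_i$ is the midpoint of $a_ib_i$. Hence:

- **(γ)** $p_i$ is interior to the convex hull of the outer points.

Next we project along the line $p_1+\mathbb Rv_1$ by $(x,y,z)\mapsto(x-y-2,-z)$. The line goes to the origin. In circular order, the other eight points go to

| $a_1$ | $b_1$ | $b_2$ | $p_2$ | $a_2,b_3$ | $p_3$ | $a_3$ |
|---|---|---|---|---|---|---|
| $(4,-1)$ | $(4,1)$ | $(-3,6)$ | $(-3,1)$ | $(-7,0)$ | $(-3,-1)$ | $(-3,-6)$ |

No two of these vectors point in opposite directions. The maximal sets whose images lie in a halfplane through the origin are
$$M_1=\{a_1,b_1,b_2,p_2\},\quad M_2=\{b_1,b_2,p_2,a_2,b_3\},\quad M_3=\{b_2,p_2,a_2,b_3,p_3,a_3\},$$
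$$M_4=\{a_2,b_3,p_3,a_3,a_1\},\quad M_5=\{p_3,a_3,a_1,b_1\}.$$
Carathéodory's theorem gives:

- **(δ)** Any subset of these eight points that lies in no $M_j$ contains a triangle whose relative interior is crossed transversally by the line $p_1+\mathbb Rv_1$.

Statements (α)–(δ) and their symmetric images survive small perturbations. First move the nine points slightly into general position. Then replace each $p_i$ by its two *copies* $p_i\pm\varepsilon v_i$, with $\varepsilon>0$ small. Now (α)–(γ) hold for every choice of copies. In (δ), both copies of $p_1$ lie on the same side of the triangle, whichever copies of its vertices are chosen. The nearer copy of $p_1$ is then interior to the tetrahedron spanned by the triangle and the farther copy. Finally, move the twelve points into general position, keeping all these containments. The argument below uses only this symmetric list of obstructions.

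### 5.2 Verification

Suppose that $X$ is a 7-gon. Let $Y$ be the set of original points represented in $X$, and let $t$ be the number of $p_i$ with both copies in $X$. Then $|Y|=7-t$. If both copies of $p_1$ are in $X$, then $Y-p_1$ lies in some $M_j$ by (δ).

**Case $t=0$.** If $Y$ contains only one $p_i$, then (γ) applies. If it contains exactly two, say $p_1,p_2$, then its five outer points include $\{a_1,b_1,a_3\}$ or $\{a_2,b_2,b_3\}$, and (β) applies. If it contains all three, then its four outer points include a pair $a_i,b_i$, and (α) applies.

**Case $t=1$.** Say $p_1$ is doubled. Then $Y-p_1$ is $M_2$, $M_4$, or $M_3$ with one point omitted. If $a_2$ or $b_3$ is omitted from $M_3$, then (α) applies. In all other cases $Y$ contains $\{p_2,a_2,b_2,b_3\}$ or $\{p_3,a_3,b_3,a_2\}$, and (β) applies.

**Case $t=2$.** Say $p_1,p_2$ are doubled. The triple $Y-p_1-p_2$ lies in one of
$$\{a_1,b_1,b_2\},\qquad\{b_1,b_2,a_2,b_3\},\qquad\{b_2,a_2,b_3,p_3,a_3\}.$$
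By the symmetry $\tau$ it also lies in one of
$$\{b_2,a_2,a_1\},\qquad\{a_2,a_1,b_1,a_3\},\qquad\{a_1,b_1,a_3,p_3,b_3\}.$$
The only such triple is $\{p_3,a_3,b_3\}$, and (α) applies.

**Case $t=3$.** The symmetries are transitive on the outer points, so we may assume $Y-p_1=\{p_2,p_3,a_1\}$. This set lies in no $M_j$.

Every case is contradictory, which proves Theorem 3(b). ∎

## 6 Gons in dimensions 3 and 4

### 6.1 Sets with at least six extremal points

Suppose that $S$ is a counterexample to Theorem 4, and let $A$ be its set of extremal points. Then $6\le|A|\le d+3$, so $S$ has at least $d$ inner points. By Lemma 6, a hyperplane through $d$ inner points has at most three points of $A$ on each side. Hence $|A|=6$, every such hyperplane halves $A$, and $S$ has at least seven inner points.

**Lemma 8.** *If $I$ is a set of $d+3$ inner points of this counterexample, then any $d-2$ points of $I$ span a face of $\operatorname{conv}I$.*

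*Proof.* Suppose that a set $R\subset I$ of $d-2$ points spans no face. Project along its affine hull to $\mathbb R^3$, sending $R$ to the origin. Any three of the remaining points of $S$ become linearly independent vectors.

The five vectors from $I\setminus R$ lie in no open halfspace, so four of them span a tetrahedron with the origin in its interior. The negative of the fifth lies in the cone of three of these four. We can thus name the vectors $x_1,\dots,x_5$ so that the origin is interior to both $x_1x_2x_3x_4$ and $x_1x_2x_3x_5$.

For $i\ne j$ put $D(i,j)=\{a\in A:\det(x_i,x_j,a)>0\}$. This set has three elements, and its complement in $A$ is $D(j,i)$.

Fix $i$ and project further along $x_i$ to the plane. Then $D(i,j)$ consists of the three points of $A$ that follow $x_j$ in circular order around the origin. The convex cone spanned by $x_j$ and $x_k$ contains at most two points of $A$. Indeed, its preimage is an intersection of two halfspaces with $d+1$ points of $I$ on their boundaries. Lemma 6 applies to the set formed by these points and $A$. If $D(i,j)$ and $D(i,k)$ were complementary, the cone would contain one of these two sets. Thus:

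$(\dagger)$ No two sets $D(i,j)$, $D(i,k)$ are complementary.

Let $\{i,j,k,l\}$ be the index set of one of the two tetrahedra, and let $m$ be the fifth index. The vectors $x_j,x_k,x_l$ cut the plane into three convex cones, and each must contain exactly two points of $A$. With a suitable circular numbering of $A$, the sets $D(i,j),D(i,k),D(i,l)$ are therefore $\{1,2,3\}$, $\{3,4,5\}$, $\{5,6,1\}$ in some order. The other three consecutive triples are their complements. By $(\dagger)$, the set $D(i,m)$ equals one of the three distinct sets $D(i,j),D(i,k),D(i,l)$.

For $i\le3$, applying this to both tetrahedra gives $D(i,5)=D(i,4)$. Applying it with $i=4$ and with $i=5$ gives indices $j,k\le3$ with
$$D(4,5)=D(4,j),\qquad D(5,4)=D(5,k)=D(4,k).$$
These two sets are complementary, contrary to $(\dagger)$. ∎

*Proof of Theorem 4.* Let $I$ consist of seven inner points. If $d=3$, then any six of them are in convex position by Lemma 8. By Carathéodory's theorem $I$ is a 7-gon, a contradiction.

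If $d=4$, then by Lemma 8 the set $I$ is a 7-gon in which any two points span an edge. For $a\in A$ the set $I+a$ is not an 8-gon, so some point $v(a)\in I$ is inner in $I+a$. Then $a$ lies beyond every facet of $\operatorname{conv}I$ that contains $v(a)$.

Some triangular face of $\operatorname{conv}I$ contains $v(a)$ for three different points $a$. If $v$ is injective, this holds because at least three of the four vertices of any facet are values of $v$. Otherwise take two points of $A$ with the same value and any third point. Their values lie on a common edge.

These three points of $A$ lie beyond both facets that meet in this triangle. Both facet hyperplanes halve $A$, so the other three points of $A$ lie on the same side as $I$ of both. By Lemma 6 they form an 8-gon with the five vertices of the two facets, a contradiction. ∎

### 6.2 Arbitrary sets

*Proof of Corollary 5.* Suppose that $S\subset\mathbb R^4$ has 16 points and no 8-gon. By Theorem 4, every subset with at least 13 points has exactly five extremal points. Let $A$ be the set of extremal points of $S$, and let $a\in A$. There are inner points $q_1,q_2,q_3$ such that the extremal points of $S-a$, $S-a-q_1$ and $S-a-q_1-q_2$ are $A-a+q_1$, $A-a+q_2$ and $A-a+q_3$, respectively.

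Each of these three simplices has at least eight of the eleven inner points of $S$ in its interior. For fixed $q$ and different $a$, the simplices $\operatorname{conv}(A-a+q)$ have disjoint interiors. So no point $q$ arises from two different points $a$. This gives 15 distinct inner points, a contradiction.

Now suppose that $S\subset\mathbb R^3$ has 22 points and no 7-gon. By Theorem 4, the hull of an island with at least 13 points is a tetrahedron or has five vertices and six facets. We count facets by random sampling, in the manner of [CS89].

Let $t_j$ be the number of islands with $22-j$ points whose hull is a tetrahedron. Let $e_j$ be the number of oriented triangles with exactly $j$ points on their positive side. Each triangle leaves 19 other points, so $e_0+\dots+e_9=\binom{22}3=1540$.

Delete every point independently with probability $x$. A given island with $22-j$ points and $v$ extremal points has the same hull as the sample with probability $x^j(1-x)^v$. Computing the expected number of facets of this hull in two ways gives
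$$(1-x)^3\sum_je_jx^j\equiv6-2(1-x)^4\sum_jt_jx^j\pmod{x^{10}}.$$
Divide by $(1-x)^4$ and compare the coefficients of $x^9$. This yields $1540=6\binom{12}3-2t_9\le1320$, a contradiction. ∎

## 7 Discussion

Our proofs of the bound 13 rely on having six extremal points. At most three of them can lie on one side of a hyperplane through $d$ inner points, and at most two in a suitable wedge. With six extremal points these inequalities become equalities, and the equalities drive the arguments. In dimension 5 there are always six extremal points.

Three parts of Theorem 2 still rest on the computations of [Sch21]:

- the bound $g^{(3)}(7)\le13$ for sets with four or five extremal points;
- the bound $g^{(4)}(8)\le13$ for sets with five extremal points;
- the bounds $h^{(3)}(7)\le14$ and $h^{(4)}(8)\le13$.

Section 6 does not give holes, because the halfspaces and wedges used there may contain further inner points.
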